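# Composite Spline Estimation with Möbius Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linear combination of least squares spline fits can converge when the fits differ only in their number of equally spaced knots. A single fit of order $q$ has integrated squared error of order $n^{-2q/(2q+1)}$ at best. We construct signed weights from the Möbius function that give $n^{-(6q+1)/(6q+3)}$ away from the end points, up to a logarithmic factor. The weights depend on neither the data nor the point of evaluation. For regressograms the exponent rises from $2/3$ to $7/9$. When the strips removed at the end points shrink at a suitable polynomial rate, no weights of polynomial size give a better exponent for the asymptotic risk. We also determine how the optimal exponent depends on the width of the strips and on the absolute sum of the weights.

## 1. INTRODUCTION

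Combining estimators computed at several values of a tuning parameter is an old way of reducing bias; see Schucany and Sommers (1977) for kernel estimators. Lin, Li, Wang and Zhu (2013) cast the idea as a regression. When the leading error of an initial estimator is a known function of the tuning parameter times an unknown coefficient, they regress the estimators on that function and report the intercept. The result is a linear combination whose weights may be negative. They showed that this accelerates the Nadaraya–Watson estimator. They also named the number of knots of a spline estimator as a further case, but did not study it.

That case is of a different nature. The number $J$ of cells is an integer, the fits $\hat r_J$ are not nested, and the bias at $x$ oscillates with the fractional part of $Jx$. This leads to the question studied here. *What is the fastest rate attainable by $\sum_J w_J\hat r_J$, when the $w_J$ are real numbers that depend on neither the data nor $x$?*

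The rate $n^{-2q/(2q+1)}$ of a single fit is classical (Agarwal and Studden, 1980; Zhou, Shen and Wolfe, 1998). Hansen (2007, 2014) studied the averaging of least squares and sieve fits, and Peng and Yang (2022) showed that for nested models averaging changes at most the constant in the optimal risk; see also Peng, Li and Yang (2023). Faster rates have been obtained by enlarging the family of fits. Scott (1985) and Arlot and Genuer (2014) average over shifted or random partitions, and Cattaneo, Farrell and Feng (2020) correct the bias with a basis of higher order. Here the order is fixed and no grid is shifted. The answer has three parts.

1. (*Bias reduction*) Explicit weights make splines of order $q$ behave in the interior like a method of order $s=3q/2+1/4$.
2. (*Optimality*) The exponent cannot be improved when the boundary strips are narrower than a specified power of $n$.
3. (*Cost*) To attain it, $\sum_J|w_J|$ must grow essentially like $n^{1/(6q+3)}$. We find the exact exponent under every smaller polynomial budget.

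We have not found this exponent, or this use of the Möbius function, in earlier work. Some tools come from number theory. Möbius inversion of dilated sawtooth functions goes back to Davenport (1937), and our weights are truncated divisor sums of the kind used in Selberg's (1947) sieve. The lower bound averages over fractions with prime denominators, a device reminiscent of Jutila's (1992) circle method.

Section 2 gives two examples and the representation of the bias. Section 3 constructs the weights, and Section 4 states the results. The proofs are in the Appendix.

## 2. MOTIVATING EXAMPLES AND ASYMPTOTIC REPRESENTATION

We observe $n$ independent copies of $(X,Y)$ with
$$Y=r(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad \mathrm{Var}(\varepsilon|X)=\sigma^2>0,$$
where $X$ has density $f$ on $[0,1]$. Fix $q\ge1$. Let $\hat r_J$ be the least squares fit from the splines of order $q$ (degree $q-1$) with simple knots $i/J$. Let $\Pi_J$ be the projection on this space in $L^2(f)$, and write $\Pi_Jg(x)=\int K_J(x,y)g(y)f(y)dy$. Put $s=(6q+1)/4$, so that $q<s<2q$. We assume the following.

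**(C1)** The function $r$ is Hölder of order $s$ on $[0,1]$. The density $f$ is positive and has $q$ continuous derivatives.

We write $\mathrm e(t)=\exp(2\pi\mathrm it)$ and $\langle x\rangle=\min(x,1-x)$. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. The normalized periodic Bernoulli functions are
$$b_j(t)=-\sum_{k\ne0}(2\pi\mathrm ik)^{-j}\mathrm e(kt).$$

*Example 1 (Regressogram).* Let $q=1$, $f\equiv1$ and $r(x)=x$. Then $\Pi_Jr(x)-r(x)=-b_1(Jx)/J$, a sawtooth. Its Fourier series contains the frequency $\ell\neq0$ exactly when $J$ divides $\ell$, and the coefficient is then $(2\pi\mathrm i\ell)^{-1}$, whatever the value of $J$. □

*Example 2 (Gaps between knots).* If $J\le N$, no knot $i/J$ lies in the interval $(a/d,\ a/d+1/(dN))$. Every combination of the fits with $J\le N$ is therefore a single polynomial there. If $r^{(q)}(a/d)\neq0$, its squared error on this interval is at least of order $(dN)^{-2q-1}$. Balancing the gap at $1/2$ against a variance $N/n$ gives $n^{-(2q+1)/(2q+2)}$. To do better, one must use fits that are individually far too noisy and make their noise cancel. □

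The pattern of Example 1 is general. Lemma A.1 shows that under (C1), for $x$ not a knot,
$$\Pi_Jr(x)-r(x)=\sum_{\ell\ne0}\xi_\ell(J)\varphi_\ell(x)+O\big(J^{-s}+J^{-q}\rho^{J\langle x\rangle}\big),\tag{2.1}$$
where the sum is taken symmetrically and
$$\xi_\ell(J)=1\{J\mid\ell\},\qquad \varphi_\ell(x)=\mathrm e(\ell x)\sum_{j=q}^{\lfloor s\rfloor}\binom{-q}{j-q}\frac{r^{(j)}(x)}{(2\pi\mathrm i\ell)^{j}}.$$
The leading term is due to Barrow and Smith (1978) and Zhou, Shen and Wolfe (1998). For our purpose it matters that all the terms depend on $J$ only through divisibility.

## 3. COMPOSITE ESTIMATION

### 3.1 A Regression on Divisibility

Equation (2.1) is a regression model of the kind proposed by Lin et al. (2013), with infinitely many regressors $\xi_\ell$. If $\sum_Jw_J=1$, the leading bias of $\tilde r_w=\sum_Jw_J\hat r_J$ is
$$\sum_{\ell\ne0}m_{|\ell|}\varphi_\ell(x),\qquad m_\ell=\sum_{J\mid\ell}w_J .\tag{3.1}$$
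Eliminating the first $L$ regressors would mean $m_\ell=0$ for $\ell\le L$. This forces $w_J=0$ for $J\le L$, and so discards all the fits of low variance.

We instead make $m_\ell$ a *smooth* function of $\ell$ for $\ell\le L$. A Fourier series with smooth coefficients is concentrated near the integers, so this moves the bias to the end points of $[0,1]$.

### 3.2 Estimation

Fix a smooth function $W$ with compact support in $(1,2)$ and integral one. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put
$$v(t)=\sum_{k\ge1}k^{-1}W(t/k).$$
Let $\mu$ be the Möbius function. For $2N\le L\le N^{3/2}$, define
$$w_J^0=\frac{\chi(J/L)}{N}\sum_{d\mid J}\mu(d)\,v\Big(\frac{J}{dN}\Big),\qquad w_J=\frac{w^0_J}{\sum_kw_k^0}.\tag{3.2}$$
Möbius inversion gives $\sum_{J\mid\ell}w^0_J=v(\ell/N)/N$ for $\ell\le L$, which controls the bias. The choice of $v$ gives
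$$\sum_{d\ge1}\frac{\mu(d)}{d}\,v(t/d)=W(t).\tag{3.3}$$
Thus the local average of the weights near $J$ is about $W(J/N)/N$, which vanishes beyond $2N$. This controls the variance.

## 4. THEORETICAL PROPERTIES AND OPTIMAL WEIGHTS

For finitely supported weights $w$ and an interval $I$, put $T(x,y)=\sum_Jw_JK_J(x,y)$ and define the asymptotic risk
$$R_n(w,I)=\Big\|\sum_Jw_J\Pi_Jr-r\Big\|_I^2+\frac{\sigma^2}{n}\int_I\int_0^1T(x,y)^2f(y)\,dy\,dx,$$
where $\|\cdot\|_I$ is the norm of $L^2(I)$. For $f\equiv1$ this is the exact risk of the corresponding estimator in the Gaussian white noise model. The first theorem relates it to the regression problem. Let
$$\Delta_n(w)=\sum_J|w_J|\big(Jn^{-1/2}+J^{-1/2}\big).$$

**Theorem 4.1.** *Assume (C1). For large $n$ there is an event $\mathcal E_n$, determined by the design and of probability at least $1-n^{-4}$, such that for every $I$ and all weights supported on $J\le\sqrt n$,*
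$$\Big|\big\{E\big(\|\tilde r_w-r\|_I^2\,1_{\mathcal E_n}\big)\big\}^{1/2}-R_n(w,I)^{1/2}\Big|\le C\{1+\Delta_n(w)\}\sqrt{\frac{\log n}{n}}.$$

The next theorem gives the rate of the Möbius weights.

**Theorem 4.2.** *Assume (C1), and let $I=[\delta,1-\delta]$ with $\delta\ge0$. For large $N$ and every $A>0$, the weights (3.2) satisfy $\sum_J|w_J|\le C(L/N)\log N$ and*
$$R_n(w,I)\le C(\log N)^8\Big\{\frac Nn+N^{-2}L^{1-2q}+N^{-2q-1}(1+N\delta)^{-A}\Big\}.\tag{4.1}$$
*If $N\le n^{1/4}$, then also $\Delta_n(w)\le C\log n$. In particular, take $N=n^{2/(6q+3)}$ and $L=N^{3/2}$. If $\delta\ge n^{-\gamma}$ for some $\gamma<2/(6q+3)$, then*
$$\|\tilde r_w-r\|_I^2=O_p\big(n^{-(6q+1)/(6q+3)}\log^8n\big).$$

**Remark 4.1.** The exponent equals $2s/(2s+1)$, and the constants are uniform over Hölder balls. The composite estimator therefore attains in the interior, up to logarithms, the minimax rate of Stone (1982) for smoothness $s$. The table compares exponents; its third column is the gap barrier of Example 2.

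| Fits | Single fit | Gap barrier | Möbius weights |
|---|---|---|---|
| Regressograms | $2/3$ | $3/4$ | $7/9$ |
| Linear splines | $4/5$ | $5/6$ | $13/15$ |
| Cubic splines | $8/9$ | $9/10$ | $25/27$ |

For example, the combination of cubic fits exceeds the exponent $12/13$ of a single quintic fit.

We now turn to optimality. Let $\lambda>0$ and $0<\gamma\le\infty$. Put $I_n=[n^{-\gamma},1-n^{-\gamma}]$, which is $[0,1]$ when $\gamma=\infty$, and
$$\theta=\max\Big\{\frac{2}{6q+3},\ \frac{1-(2q-1)\lambda}{2q+2},\ \min\Big(\gamma,\frac1{2q+2}\Big)\Big\}.$$

**Theorem 4.3.** *Suppose that $\gamma>\min\{\lambda,1/(6q+3)\}$. For every $\epsilon>0$ and all large $n$, the following hold.*

*(1) Under (C1), there are weights of the form (3.2) with $\sum_J|w_J|\le n^\lambda$, $\Delta_n(w)\le C\log n$ and $R_n(w,I_n)\le n^{-1+\theta+\epsilon}$.*

*(2) Let $f\equiv1$ and $r(x)=x^q/q!$. Then all finitely supported real weights with $\sum_J|w_J|\le n^\lambda$ satisfy*
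$$R_n(w,I_n)\ge n^{-1+\theta-\epsilon}.$$
*If $\lambda\ge1/(6q+3)$, they also satisfy $R_n(w,I_n)\ge c\,n^{-(6q+1)/(6q+3)}/\log^4n$.*

**Remark 4.2.**

(a) *The optimal exponent.* For $1/(6q+3)<\gamma<2/(6q+3)$, the rate of Theorem 4.2 is optimal up to logarithms, however large $\lambda$ is. The lower bound does not restrict the range of $J$, and does not require the weights to sum to one.

(b) *Negative weights.* The second entry of $\theta$ shows that an absolute sum of $n^{1/(6q+3)-o(1)}$ is necessary. Weights that sum to one and attain the rate must therefore have a negative part of polynomial size.

(c) *The end points.* The third entry shows that the bias moved to the end points cannot be removed at the same rate. The strips must have width about $1/N$, as for a kernel estimator with bandwidth $1/N$.

(d) *A heuristic.* Closing the gap of Example 2 at one fraction costs about $1/n$ in variance, and leaving it open costs $(dN)^{-2q-1}$ in squared bias. This suggests the risk
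$$\frac Nn+\sum_d d\,\min\{n^{-1},(dN)^{-2q-1}\},$$
whose minimum over $N$ has order $n^{-(6q+1)/(6q+3)}$. The proofs do not use this calculation.

**Remark 4.3.** The results have the following limits. Theorem 4.2 covers fixed interior intervals, but we have not proved optimality on them. The lower bound concerns $R_n$; Theorem 4.1 transfers it to the regression estimator when the weights are supported on $J\le\sqrt n$ and $\Delta_n(w)\le n^{\theta/2-c}$. Weights depending on $x$ or on the data are not covered. Finally, the results describe what composition can achieve asymptotically. We make no claim about moderate samples, where raising the order of the spline is simpler.

## APPENDIX: PROOFS

### A.1 Spline Kernels and the Bias

Let $B_k(x)=B(Jx-k)$, where $B$ is the cardinal B-spline of order $q$. Let $\Omega$ be $[0,1]$, $[0,\infty)$ or $\mathbb R$, and let $\nu$ be a measure on $\Omega$ with density bounded above and away from zero. The $B_k$ that do not vanish on $\Omega$ have a banded Gram matrix $\Gamma$ with spectrum in $[c/J,C/J]$.

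The inverse of a banded positive definite matrix has geometrically decaying entries, at a rate depending only on the bandwidth and the condition number (Demko, Moss and Smith, 1984). Hence the projection kernel $K_\nu(x,y)=\sum_{i,k}B_i(x)(\Gamma^{-1})_{ik}B_k(y)$ satisfies
$$|(\Gamma^{-1})_{ik}|\le CJ\rho^{|i-k|},\qquad |K_\nu(x,y)|\le CJ\rho^{J|x-y|}.\tag{A.1}$$
For two such measures and $x,y$ in both supports, the reproducing property gives
$$K_\nu(x,y)-K_{\nu'}(x,y)=\int K_\nu(x,z)K_{\nu'}(z,y)\,(\nu'-\nu)(dz).\tag{A.2}$$

Let $K$ be the kernel for Lebesgue measure on $\mathbb R$ and $J=1$. Apply (A.2) with $\nu(dz)=f(z)dz$ on $[0,1]$ and $\nu'(dz)=f(x)dz$ on $\mathbb R$. Since $f$ is Lipschitz, for $x,y\in[0,1]$,
$$\big|K_J(x,y)-JK(Jx,Jy)/f(x)\big|\le C\big(1+J\rho^{J\langle x\rangle}\big)\rho^{J|x-y|}.\tag{A.3}$$
When $f\equiv1$, the term $1$ on the right can be omitted.

**Lemma A.1.** *Under (C1), equation (2.1) holds, and $\|\Pi_Jr-r\|_\infty\le CJ^{-q}$.*

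*Proof.* For a polynomial $P$ put
$$\eta_P(y)=\sum_{j\ge q}\binom{-q}{j-q}J^{-j}P^{(j)}(y)\,b_j(Jy).$$
Then
$$-\eta_P=\sum_{k\ne0}\mathrm e(kJy)\,(2\pi\mathrm ikJ+\partial)^{-q}P^{(q)},$$
where the inverse operator is a terminating binomial series. Differentiating $q$ times in the sense of distributions,
$$(P-\eta_P)^{(q)}=P^{(q)}\sum_{k\in\mathbb Z}\mathrm e(kJy)=P^{(q)}\,J^{-1}\sum_{i\in\mathbb Z}\delta_{i/J}.\tag{A.4}$$
So $P-\eta_P$ is a spline, and $\Pi_JP=P-\eta_P+\Pi_J\eta_P$.

Let $P$ be the Taylor polynomial of $r$ at $x$, of degree $\lfloor s\rfloor$. By (A.1), $|\Pi_J(r-P)(x)|\le CJ^{-s}$.

The Fourier transform of $B$ vanishes to order $q$ at the nonzero integers. Hence $\int B_k(y)Q(y)b_j(Jy)dy=0$ for every polynomial $Q$ of degree less than $q$. Taylor expansion of $P^{(j)}f$ now gives
$$\int_0^1B_k\eta_Pf=O(J^{-2q-1})$$
whenever $B_k$ is supported in $[0,1]$. For the remaining $k$, the integral is $O(J^{-q-1})$. By (A.1),
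$$|\Pi_J\eta_P(x)|\le C\big(J^{-2q}+J^{-q}\rho^{J\langle x\rangle}\big).$$
Finally, $-\eta_P(x)$ is the series in (2.1), and it is $O(J^{-q})$. □

### A.2 Proof of Theorem 4.1

Let $\hat\Gamma$ be the empirical Gram matrix. Let $\mathcal E_n$ be the event that all entries of $\hat\Gamma-\Gamma$ are at most $C\{\log n/(nJ)\}^{1/2}$ in absolute value, for all $J\le\sqrt n$. Bernstein's inequality and a union bound give $P(\mathcal E_n^c)\le n^{-4}$ for a suitable $C$. The matrices are banded, so on $\mathcal E_n$,
$$\|\hat\Gamma-\Gamma\|\le C\{\log n/(nJ)\}^{1/2},\qquad \|\hat\Gamma^{-1}\|\le CJ.$$

Let $\mathbf B$ be the vector of B-splines and put $Z=n^{-1}\sum_i\mathbf B(X_i)\{Y_i-\Pi_Jr(X_i)\}$. Then $EZ=0$ and $E|Z|^2\le C/n$. On $\mathcal E_n$,
$$\hat r_J-\Pi_Jr=\frac1n\sum_iK_J(\cdot,X_i)\varepsilon_i+\frac1n\sum_iK_J(\cdot,X_i)(r-\Pi_Jr)(X_i)+\mathbf B^T\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1}Z.$$
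The second term is centred, and its root mean square $L^2$ norm is at most $C(J/n)^{1/2}J^{-q}\le C(nJ)^{-1/2}$. Since $\|\mathbf B^Tz\|_2\le CJ^{-1/2}|z|$, the corresponding bound for the third term on $\mathcal E_n$ is $CJ\sqrt{\log n}/n$.

By Minkowski's inequality, $\tilde r_w-r$ differs on $\mathcal E_n$ from
$$\sum_Jw_J\Pi_Jr-r+\frac1n\sum_iT(\cdot,X_i)\varepsilon_i$$
by at most $C\Delta_n(w)\sqrt{\log n/n}$ in root mean square. The displayed function has expected squared norm $R_n(w,I)$. Conditionally on any design, its expected squared norm is at most $C(1+\sum|w_J|)^2\le C\{1+n^{1/4}\Delta_n(w)\}^2$. The contribution of $\mathcal E_n^c$ is therefore within the stated bound. □

### A.3 Proof of Theorem 4.2

*Step 1: the weights.* Write $v(t)=t^{-1}\sum_k\tilde W(k/t)$ with $\tilde W(u)=W(1/u)/u$. By Poisson summation, $v(t)$ tends to a constant faster than any power of $t$, and its derivatives decay equally fast. Also $v=0$ on $[0,1]$.

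Let $\tau(J)$ be the number of divisors of $J$. Then $w^0_J$ is supported on $N<J\le2L$, and $|w_J^0|\le C\tau(J)/N$. With $\tau_3(\ell)=\sum_{J\mid\ell}\tau(J)$, we use the standard bounds
$$\sum_{J\le x}\tau(J)\le Cx\log x,\qquad \sum_{J\le x}\tau(J)^3\le Cx\log^7x,\qquad \sum_{\ell\le x}\tau_3(\ell)^2\le Cx\log^8x .$$

For any function $g$,
$$\sum_Jw^0_Jg(J)=\sum_{d\le2L/N}\frac{\mu(d)}N\sum_\ell v(\ell/N)\,\chi(d\ell/L)\,g(d\ell).\tag{A.5}$$
If each sum over $\ell$ is replaced by an integral, (3.3) turns the right side into $\int W(t)g(Nt)dt$.

For $g\equiv1$, the derivatives of $t\mapsto v(t)\chi(dNt/L)$ of each positive order have bounded $L^1$ norm. Poisson summation therefore gives $\sum_Jw^0_J=1+O(N^{-A})$. The normalizing factor in (3.2) is thus bounded, and we omit it below. The bounds on $\sum|w_J|$ and $\Delta_n(w)$ follow from the first divisor bound.

*Step 2: the variance.* The right side of (A.3) has bounded norm in $L^2([0,1]^2)$. Replacing $K_J$ by $JK(Jx,Jy)/f(x)$ therefore changes the norm of $T$ by at most $C\sum|w_J|\le C\sqrt N\log N$.

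The function $t\mapsto K(t,t+u)$ has period one, and its variation over a period is at most $C\rho^{|u|}$. Hence
$$K(t,t+u)=\sum_{k\in\mathbb Z}\kappa_k(u)\mathrm e(kt),\qquad \|\kappa_k\|_2\le C/|k|\quad(k\ne0).$$
Parseval's identity in $x$ gives
$$\int_0^1\!\!\int_{\mathbb R}\Big|\sum_Jw_JJK(Jx,Jx+Ju)\Big|^2du\,dx=\Big\|\sum_Jw_JJ\kappa_0(J\cdot)\Big\|_2^2+\sum_{\ell\ne0}\Big\|\sum_{J\mid\ell}w_JJ\kappa_{\ell/J}(J\cdot)\Big\|_2^2 .$$
By the Cauchy–Schwarz inequality and $\tau(kJ)\le\tau(k)\tau(J)$, the last sum is at most
$$C\sum_Jw_J^2J\tau(J)\sum_{k\ge1}\frac{\tau(k)}{k^2}\le C\frac{L^2}{N^2}\log^7N\le CN\log^7N .$$

For the first term, note that $\kappa_0$ is a combination of translates of the autocorrelation of $B$, with geometrically decaying coefficients. Thus $|\kappa_0(u)|+|\kappa_0'(u)|\le C\rho^{|u|}$. The $L^2$-valued function $g(t)=t\kappa_0(t\,\cdot)$ then satisfies $\|g(t)\|_2\le Ct^{1/2}$ and $\|g'(t)\|_2\le Ct^{-1/2}$.

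In (A.5), each sum over $\ell$ differs from its integral by at most the total variation of the summand, which is $O(\sqrt L)$. Therefore
$$\Big\|\sum_Jw_Jg(J)\Big\|_2\le C\sqrt N+C\,\frac LN\cdot\frac{\sqrt L}{N}\le C\sqrt N .$$
So the variance term of $R_n$ is at most $C(N/n)\log^7N$.

*Step 3: the bias.* The remainders in (2.1) contribute at most
$$C\log^2N\,\big\{N^{-s}+N^{-q}\rho^{N\langle x\rangle}\big\},$$
and $N^{-2s}\le N^{-2}L^{1-2q}$. By (3.1), it remains to bound $\sum_{\ell\ne0}\ell^{-j}m_{|\ell|}\mathrm e(\ell x)$ for $q\le j\le\lfloor s\rfloor$. Split this series by the factors $\chi(2|\ell|/L)$ and $1-\chi(2|\ell|/L)$.

In the first part, $m_\ell=v(\ell/N)/N$. This part equals
$$N^{-j-1}\sum_\ell h(\ell/N)\mathrm e(\ell x),\qquad h(t)=t^{-j}v(|t|)\chi(2N|t|/L).$$
The function $h$ and each of its derivatives have $L^1$ norm $O(\log N)$. By Poisson summation, this part is $O\{N^{-q}(1+N\langle x\rangle)^{-A}\log N\}$ for every $A$.

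In the second part, $|m_\ell|\le C\tau_3(\ell)/N$. Its squared $L^2[0,1]$ norm is at most
$$CN^{-2}\sum_{\ell>L/2}\ell^{-2q}\tau_3(\ell)^2\le CN^{-2}L^{1-2q}\log^8N .$$
Integration over $I$ gives (4.1). The last assertion of the theorem follows from Theorem 4.1. □

### A.4 Proof of Theorem 4.3

For part (1), take a small $\epsilon'>0$ and apply Theorem 4.2 with
$$N=n^{\min\{\theta+\epsilon',\,1/(2q+2)\}},\qquad L=\min\big(N^{3/2},\,Nn^{\lambda-\epsilon'}\big).$$
The first two entries of $\theta$ give $N^{-2}L^{1-2q}\le n^{-1+\theta+C\epsilon'}$. The last term in the braces of (4.1) equals at most $N/n$ if $N=n^{1/(2q+2)}$. Otherwise $Nn^{-\gamma}\ge n^{\epsilon'}$, and that term is smaller than any prescribed power of $n$ when $A$ is large.

For part (2), put $V=nR_n(w,I_n)$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $J$, and write $\approx$ for equality up to such a quantity. Since $\sum|w_J|\le n^\lambda$, weighted sums of negligible quantities are negligible. Put
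$$S_J(U)=J^{-1}\sum_{i=0}^{J-1}U(i/J).$$

*Step 1: testing the bias.* By the proof of Lemma A.1, $\Pi_Jr=(r-\eta_r)+\Pi_J\eta_r$, where $\eta_r=J^{-q}b_q(J\cdot)$ is orthogonal on $\mathbb R$ to every $B_k$. Hence $\Pi_J\eta_r=O(J^{-q}\rho^{J\langle x\rangle})$.

The projection of $\eta_r$ on $[0,\infty)$ is $J^{-q}h(Jx)$ for a fixed, exponentially decaying spline $h$. By (A.1) and (A.2), it differs from $\Pi_J\eta_r$ by $O(J^{-q}\rho^{J(1-x)})$.

The jumps of the $(q-1)$th derivative of a spline are at most $CJ^{q-1}$ times its supremum on the adjacent cells. With (A.4), we obtain on $(0,1)$
$$(\Pi_Jr)^{(q)}=J^{-1}\sum_{0<i<J}\alpha_{i,J}\delta_{i/J},\qquad \alpha_{i,J}=\alpha_i+O(\rho^{J-i}),\qquad \alpha_i=1+O(\rho^i),$$
where $\alpha_i$ does not depend on $J$.

Put $\Lambda_J(\Psi)=J^{-1}\sum_i\alpha_{i,J}\Psi(i/J)$. Pair the bias with $\Psi^{(q)}$, where $\Psi$ is smooth and supported in $I_n$. Integration by parts gives
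$$\Big|\int\Psi-\sum_Jw_J\Lambda_J(\Psi)\Big|\le\sqrt{V/n}\;\|\Psi^{(q)}\|_2 .\tag{A.6}$$

*Step 2: testing the variance.* We have $\partial_x^q\partial_y^qK=\sum_{i,k}c_{k-i}\,\delta_i\otimes\delta_k$, where $(c_k)$ is even and decays geometrically. The Gram symbol of $B$ is $\sum_l\{\sin\pi t/(\pi(t+l))\}^{2q}$, and differentiation contributes the factor $(2\sin\pi t)^{2q}$. Thus
$$\sum_kc_k\mathrm e(kt)=(2\pi)^{2q}\Big/\sum_{l\in\mathbb Z}(t+l)^{-2q}.$$
This function is increasing on $(0,1/2)$, so $c_1<0$. It vanishes to order exactly $2q$ at zero, so $c_*=\sum_{k\ge1}c_kk^{2q}\ne0$.

By (A.3) with $f\equiv1$, the distribution $\partial_x^q\partial_y^qK_J$ on $(0,1)^2$ is a measure on pairs of knots. Its mass at $(i/J,k/J)$ is
$$J^{2q-1}\big\{c_{k-i}+O(\rho^{\min(i,J-i)+|k-i|})\big\}.$$

Let $\Theta$ be smooth and even, with compact support in $(-1,1)$ and $\Theta(0)=0$. Put
$$H(t)=2t^{2q}\sum_{k\ge1}c_k\Theta(k/t),$$
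which vanishes for $t\le1$. Let $n^c\le M\le n$. Let $U$ be smooth, bounded by a power of $n$, and supported in $I_n$ at distance at least $n^c/M$ from $\{0,1\}$.

Pair $K_J$ with
$$M^{-2q}\,\partial_x^q\partial_y^q\{U(x)\Theta(M(y-x))\}.$$
For $J\le M$ the result is exactly zero, because $\Theta$ vanishes at every relevant pair of knots. For $J>M$ it is $S_J(U)H(J/M)$ up to a negligible error. The Cauchy–Schwarz inequality applied to $T$ now gives
$$\Big|\sum_Jw_JS_J(U)H(J/M)\Big|\le C\sqrt{V/M}\,\sum_{j=0}^qM^{-j}\|U^{(j)}\|_2+\text{negligible}.\tag{A.7}$$

*Step 3: matching the two tests.* Fix a smooth $F$ with compact support in $(1/2,1)$ and integral one. Define
$$\Phi(u)=c_*^{-1}\sum_{k\ge1}c_kk^{2q+1}F(ku),$$
$$G(t)=\frac1t\sum_{i\ge1}\Phi(i/t),\qquad G_+(t)=\frac1t\sum_{i\ge1}\alpha_i\Phi(i/t).$$
Then $\Phi$ is smooth, is supported in $[0,1)$ and has integral one. Each of its derivatives is $O(\exp(-c/u))$ as $u\downarrow0$. Both $G$ and $G_+$ are bounded and vanish on $(0,1]$. By Poisson summation, $G-1$ and its derivatives decay faster than any power.

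Take
$$\Theta(u)=(2c_*)^{-1}|u|^{2q+1}\sum_{i\ge1}\alpha_iF(i|u|).$$
The function $|u|\sum_i\alpha_iF(i|u|)-1$ vanishes to infinite order at zero, by Poisson summation and the decay of $\alpha_i-1$. So $\Theta$ is admissible in Step 2. Interchanging the sums over $i$ and $k$ shows that $H=G_+$. Replacing $\alpha_i$ by one gives $H=G$.

Apply (A.7) with a fixed $U$ of integral one supported in $(1/3,2/3)$. Then $S_J(U)\approx1$ for $J\ge n^c$. For $n^c\le N\le n$ we conclude that
$$\Big|\sum_Jw_JG(J/N)\Big|+\Big|\sum_Jw_JG_+(J/N)\Big|\le C\sqrt{V/N}+o(1).\tag{A.8}$$

*Step 4: the gap at zero.* Put $\gamma'=\min\{\gamma,1/(2q+2)\}$ and $N=n^{\gamma'-\epsilon'}$. Let $\Psi$ be $N\Phi(Nx)$, cut off smoothly so that it vanishes for $x\le n^{-\gamma'}$ and is unchanged for $x\ge2n^{-\gamma'}$. The change is negligible, together with its first $q$ derivatives. Hence
$$\int\Psi\approx1,\qquad \Lambda_J(\Psi)\approx G_+(J/N),\qquad \|\Psi^{(q)}\|_2\le CN^{q+1/2}.$$
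Since $N^{2q+2}\le n$, (A.6) and (A.8) give $V\ge cN$. This accounts for the third entry of $\theta$.

*Step 5: the gaps at fractions.* Now put
$$D=n^{\min\{\lambda+\epsilon',\,1/(6q+3)\}},\qquad N=(nD^{1-2q})^{1/(2q+2)}.$$
Then $D^2\le N\le n^{1/4}$. For small $\epsilon'$, the assumption on $\gamma$ gives $Dn^{-\gamma}\to0$.

Let $\operatorname{av}_d$ denote the average over the primes in $(D,2D]$, of which there are at least $cD/\log D$. Define
$$\Psi_d(x)=\frac{dN}{d-1}\sum_{a=1}^{d-1}\Phi\{dN(x-a/d)\},\qquad \Psi=\operatorname{av}_d\Psi_d .$$
Distinct fractions $a/d$ and $a'/d'$ are at least $1/(2Dd)$ apart, so all the bumps have disjoint supports. They lie in $[0.4/D,1-0.4/D]\subset I_n$. Thus $\int\Psi=1$ and
$$\|\Psi^{(q)}\|_2^2\le CD^{-2}(DN)^{2q+1}\log n=C(n/N)\log n.\tag{A.9}$$
For $J\le N$, $\Psi$ vanishes at every knot, by Example 2. For $J>N$, we have $\alpha_{i,J}\approx1$ on its support. Hence $\Lambda_J(\Psi)\approx S_J(\Psi)$ for all $J$.

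We can compute $S_J(\Psi_d)$ exactly. If $d\nmid J$, then $di-aJ$ runs once through the non-multiples of $d$, as $i$ ranges over $\mathbb Z$ and $a$ over $1,\dots,d-1$. If $d\mid J$, it runs through the multiples of $d$ for each $a$. Therefore
$$S_J(\Psi_d)=\begin{cases}\{dG(J/N)-G(J/(dN))\}/(d-1),& d\nmid J,\\ G(J/(dN)),& d\mid J.\end{cases}$$
Put
$$z_d(J)=\frac1{d-1}\sum_{a=1}^{d-1}\mathrm e(aJ/d),$$
which equals $1$ if $d\mid J$ and $-1/(d-1)$ otherwise. Then
$$S_J(\Psi)=G(J/N)-\beta_J,\qquad \beta_J=\operatorname{av}_d\,z_d(J)\big\{G(J/N)-G(J/(dN))\big\}.\tag{A.10}$$

The quantity $\beta_J$ vanishes for $J\le N$, and it is negligible for $J>n$. An integer $J\le2n$ has a bounded number of prime factors exceeding $D$. So $|\beta_J|\le C(\log n)/D$ for all $J$, and
$$\Big|\sum_Jw_J\beta_J\Big|\le Cn^\lambda(\log n)/D.\tag{A.11}$$

*Step 6: a second bound for the same sum.* Choose a smooth $\psi\ge0$, supported in $(1.1,1.9)$, with $\sum_{m\in\mathbb Z}\psi(t/1.5^m)=1$ for $t>0$. Up to a negligible error, $\beta_J$ is the sum of $O(\log n)$ sequences
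$$\beta^M_J=\beta_J\psi(J/M),\qquad M=1.5^mN\in[N/2,n].$$
For each such $M$ put
$$U_0(x)=\sum_\ell\beta^M_\ell\,\mathrm e(-\ell x)=\operatorname{av}_d\frac1{d-1}\sum_{a=1}^{d-1}\sum_\ell g_d(\ell/M)\,\mathrm e\{\ell(a/d-x)\},$$
where $g_d(t)=\psi(t)\{G(Mt/N)-G(Mt/(dN))\}$.

The derivatives of $g_d$ are bounded uniformly in $d$ and $M$. Also $\langle a/d\rangle\ge0.5/D$ and $M/D\ge D/2$. By Poisson summation, $U_0$ and its first $q$ derivatives are negligible where $\langle x\rangle\le0.45/D$.

Cut $U_0$ off smoothly in that region, obtaining a function $U$ supported in $[0.4/D,1-0.4/D]$. Parseval's identity gives
$$\sum_{j\le q}M^{-j}\|U^{(j)}\|_2\le C\sqrt M(\log n)/D.$$
Moreover $S_J(U)\approx\sum_{\ell:\,J\mid\ell}\beta^M_\ell$. For $J>M$ this sum is just $\beta^M_J$, because $\beta_\ell^M=0$ for $\ell\ge2M$.

For $1<t<2$ we have $H(t)=2c_1t^{2q}\Theta(1/t)$, and $c_1\ne0$. We can therefore choose $\Theta$, vanishing near zero, such that $H$ is bounded and equals one on $[1.1,1.9]$. Then $S_J(U)H(J/M)\approx\beta^M_J$ for every $J$. Applying (A.7) and summing over $M$,
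$$\Big|\sum_Jw_J\beta_J\Big|\le C\sqrt V(\log^2n)/D+o(1).\tag{A.12}$$

*Step 7: conclusion.* Combining (A.6) with (A.8)–(A.12),
$$1\le C\sqrt{\frac{V\log n}{N}}+\frac CD\min\big\{n^\lambda\log n,\ \sqrt V\log^2n\big\}+o(1).$$
If $D=n^{\lambda+\epsilon'}$, the second term is $o(1)$. Otherwise $D=n^{1/(6q+3)}=\sqrt N$. In both cases $V\ge cN/\log^4n$, and
$$\frac{\log N}{\log n}=\max\Big\{\frac2{6q+3},\ \frac{1-(2q-1)(\lambda+\epsilon')}{2q+2}\Big\}.$$
Since $\epsilon'$ is arbitrarily small, this and Step 4 prove part (2). □
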